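# STRONGLY POLYNOMIAL MINIMUM COST CIRCULATION BY THE PIGEONHOLE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

A short proof is given of Tardos's theorem that the minimum cost circulation problem can be solved in strongly polynomial time. In a variant of capacity scaling, the total surplus at the nodes is a signed sum of capacities and is halved in every phase. Counting subset sums then shows that there are $O(m\log m)$ phases on a graph with $m$ edges. No proximity theorem is needed, and the only results used without proof are the classical shortest path algorithms.

## 1. Introduction

Edmonds and Karp [4] asked whether a minimum cost flow can be found by a number of arithmetic operations that is polynomial in the size of the graph alone. Tardos [16] showed that it can. Later proofs include those of Fujishige [9] and Orlin [13, 14], and the one usually taught, the minimum mean cycle canceling method of Goldberg and Tarjan [11]. All these proofs have two parts in common. A proximity argument shows that a nearly optimal solution reveals how certain edges behave in an optimal one. A second argument shows that a new edge of this kind appears at regular intervals.

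The proof below has neither part. It rests on three observations about the surplus, the total amount by which flow conservation fails.

1. After a simple clean-up, the surplus is a sum of capacities with coefficients $0,\pm1$.
2. The surplus can be halved by $O(m)$ shortest path augmentations.
3. By the pigeonhole principle, such a sum can be halved only $O(m\log m)$ times before it vanishes.

We count additions, subtractions, multiplications, divisions and comparisons as single steps. *Strongly polynomial* means that the number of steps is bounded by a polynomial in the size of the graph, and that on rational input all intermediate numbers have length polynomial in the length of the input.

**Theorem.** *For a digraph with $n$ nodes and $m$ edges, with real costs and with real or infinite lower and upper capacities, the minimum cost circulation problem has a strongly polynomial algorithm. The algorithm either reports that the problem is infeasible or unbounded, or finds an optimal circulation, a potential certifying it, and the face of all optimal circulations. Its running time is that of $O(m^2\log m)$ shortest path computations with nonnegative lengths, which is $O(m^2\log m\,(m+n\log n))$.*

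The ingredients have earlier sources. Augmenting by a fixed amount along shortest paths comes from [4], and resetting this amount from the current excesses occurs in [14]. Capacities are rounded or relaxed by the current scale in Fujishige [9] and in Ervolina and McCormick [6]. Dadush, Koh, Natura and Végh [2] alternate geometric progress with clean-up steps, and analyze the result by proximity. The bound in observation 3 is a lemma of Goemans, which Radzik [15] used to obtain strongly polynomial bounds for Newton's method; see also [10]. We prove it by the Erdős–Moser count for sets with distinct subset sums [5]. A count of the same kind is one component of OpenAI's recent, and far more involved, strongly polynomial algorithm for linear programming, as described in [12]. The contribution of this note is to arrange capacity scaling so that Goemans's lemma applies directly and replaces both parts of the usual analysis.

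## 2. Preliminaries

Let $D=(V,E)$ be a digraph with $n$ nodes and $m$ edges, and put $N=m+n$. Parallel edges are allowed. We assume that no node is isolated, so $N\le 3m$. The edges have lower capacities $f$, upper capacities $g\ge f$, and costs $d$. Until Section 5 the capacities are finite.

For $x\in\mathbf R^E$ and $X\subseteq V$, the *excess* of $X$ is

$$b_x(X)=\sum_{e\text{ enters }X}x(e)-\sum_{e\text{ leaves }X}x(e).$$

Thus $b_x(X)=\sum_{v\in X}b_x(v)$ and $b_x(V)=0$. We call a node *positive* or *negative* according to the sign of its excess. The *surplus* $\Delta(x)$ is the total excess of the positive nodes. The vector $x$ is a *circulation* if all excesses vanish, or equivalently if $\Delta(x)=0$. A circulation with $f\le x\le g$ is *feasible*. We seek an *optimal* one, that is, a feasible circulation minimizing $dx=\sum_e d(e)x(e)$.

The *residual graph* $D_x$ contains, for each edge $e=uv$,

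- a forward arc $uv$ of cost $d(e)$, if $x(e)<g(e)$;
- a backward arc $vu$ of cost $-d(e)$, if $x(e)>f(e)$.

We use this definition even when $x$ violates the capacities. Paths have no repeated nodes. To *send* $\alpha>0$ along an $s$–$t$ path of $D_x$ is to add $\alpha$ to $x(e)$ for each forward arc of the path and to subtract it for each backward arc. This lowers the excess of $s$ by $\alpha$, raises that of $t$ by $\alpha$, and changes no other excess.

Given a *potential* $\pi\in\mathbf R^V$, an edge or arc $a=uv$ has *reduced cost* $d_\pi(a)=d(a)+\pi(u)-\pi(v)$. We call $x$ and $\pi$ *compatible* if every arc of $D_x$ has nonnegative reduced cost.

The first two lemmas are the standard facts behind the successive shortest path method [4, 7].

**Lemma 2.1.** *If a feasible circulation $x$ is compatible with $\pi$, then $x$ is optimal. Moreover, a feasible circulation $y$ is optimal if and only if $y(e)=x(e)$ whenever $d_\pi(e)\ne0$.*

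**Proof.** Since $y-x$ is a circulation, the potentials cancel and

$$dy-dx=\sum_{e\in E}d_\pi(e)\,(y(e)-x(e)).$$

If $y(e)>x(e)$, the forward arc of $e$ is in $D_x$, so $d_\pi(e)\ge0$. If $y(e)<x(e)$, the backward arc is in $D_x$, so $d_\pi(e)\le0$. Hence every term is nonnegative, and both claims follow. ∎

**Lemma 2.2.** *Let $x\in\mathbf R^E$ be compatible with $\pi$, and let $s$ be a positive node. Let $\ell(v)\in[0,\infty]$ be the distance from $s$ to $v$ in $D_x$ with respect to $d_\pi$.*

(i) *If no negative node is reachable from $s$, there is no feasible circulation.*

(ii) *If any amount is sent along a shortest path $P$ from $s$ to a node $t$, the resulting vector is compatible with the potential*

$$\pi'(v)=\pi(v)+\min(\ell(v),\ell(t)).$$

**Proof.** (i) Let $X$ be the set of nodes reachable from $s$. Then $x\ge g$ on the edges leaving $X$, and $x\le f$ on those entering it. Any $y$ with $f\le y\le g$ therefore has $b_y(X)\ge b_x(X)\ge b_x(s)>0$.

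(ii) Put $\lambda=\pi'-\pi$. For an arc $a=uv$ of $D_x$ we have $\ell(v)\le\ell(u)+d_\pi(a)$ and $d_\pi(a)\ge0$. Hence $\lambda(v)\le\lambda(u)+d_\pi(a)$, with equality on $P$. So $d_{\pi'}$ is nonnegative on $D_x$ and zero on $P$. Any new residual arc is the reverse of an arc of $P$, and also has reduced cost zero. ∎

A *signed sum* of $a_1,\dots,a_q$ is a linear combination of these numbers with coefficients in $\{-1,0,1\}$.

**Lemma 2.3** (Goemans, see [15]). *Let $\Delta_1,\dots,\Delta_k$ be positive signed sums of the real numbers $a_1,\dots,a_q$, where $q\ge2$. If $\Delta_{i+1}\le\Delta_i/2$ for all $i<k$, then $k=O(q\log q)$.*

**Proof.** Each $\Delta_i$ exceeds the sum of all later terms, so the $2^k$ sums $\sum_{i\in I}\Delta_i$ with $I\subseteq\{1,\dots,k\}$ are distinct. Each of them equals $\sum_j z_ja_j$ for some integers $z_j$ between $-k$ and $k$. Therefore

$$2^k\le(2k+1)^q.$$

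As $\log_2(2k+1)\le2\sqrt k$, this gives first $k\le4q^2$ and then $k\le q\log_2(8q^2+1)$. ∎

## 3. The algorithm

The algorithm keeps a compatible pair $x,\pi$ and drives the surplus to zero. Call an edge *free* if $f(e)<x(e)<g(e)$. Both arcs of a free edge belong to $D_x$, so it can be traversed in either direction.

A phase first cancels surplus along free edges. It then moves most of the remaining surplus along shortest paths, in equal portions $\delta$. In doing so it ignores bottlenecks, and may overshoot a capacity by less than $\delta$. At the end of the phase the overshoot is cut off.

Start with $\pi=0$. Put $x(e)=f(e)$ if $d(e)\ge0$, and $x(e)=g(e)$ otherwise. This pair is compatible. Repeat the following phase until it stops.

### A phase

**Input.** A compatible pair $x,\pi$ with $f\le x\le g$.

**Output.** Another such pair, unless the algorithm stops.

1. While a path of free edges joins a positive node $s$ to a negative node $t$, send along it the largest amount that preserves $f\le x\le g$ and $b_x(s)\ge0\ge b_x(t)$.

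   Then put $\Delta=\Delta(x)$. If $\Delta=0$, STOP: $x$ is optimal.

2. Put $\delta=\Delta/(2N)$. While some node $s$ has excess at least $\delta$, find a $d_\pi$-shortest path in $D_x$ from $s$ to a negative node $t$, send exactly $\delta$ along it, and update $\pi$ as in Lemma 2.2.

   If no negative node is reachable from $s$, STOP: the problem is infeasible.

3. Lower $x(e)$ to $g(e)$ wherever $x(e)>g(e)$, and raise $x(e)$ to $f(e)$ wherever $x(e)<f(e)$.

**End**

Step 1 creates no residual arc, because it changes only free edges. Step 3 creates none either: if $x(e)$ is lowered to $g(e)$, the backward arc was already present and the forward arc remains absent, and the other case is symmetric. Step 2 preserves compatibility by Lemma 2.2(ii). So $x$ and $\pi$ are compatible throughout, and the two stopping rules are correct by Lemmas 2.1 and 2.2(i).

If the algorithm stops in Step 1, Lemma 2.1 also gives the optimal face. It is obtained by setting both capacities to $x(e)$ on the edges with $d_\pi(e)\ne0$.

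**Theorem 3.1.** *Step 1 uses at most $N$ paths and does not increase the surplus. The resulting $\Delta$ is a signed sum of the $2m$ capacities.*

**Proof.** Each path lowers the surplus by the amount sent. It also lowers the number of free edges plus the number of nodes with nonzero excess, which is at most $N$.

When the step ends, let $X$ consist of the positive nodes and all nodes joined to them by paths of free edges. Then $X$ contains no negative node, so $\Delta=b_x(X)$. No edge entering or leaving $X$ is free, so each $x(e)$ in the definition of $b_x(X)$ equals $f(e)$ or $g(e)$. ∎

**Theorem 3.2.** *Step 2 makes at most $2N$ shortest path computations. After Step 3 the surplus is less than $\Delta/2$.*

**Proof.** Consider the sum of $\lfloor b_x(v)/\delta\rfloor$ over the positive nodes. At the start of Step 2 it is at most $\Delta/\delta=2N$, and the step ends when it reaches zero. Each path lowers it by one, since $s$ loses $\delta$ and the excess of $t$ stays below $\delta$. This proves the first claim.

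After Step 2 every node has excess less than $\delta$, so the surplus is less than $n\delta$. During that step $x(e)$ is raised only when $x(e)<g(e)$ and lowered only when $x(e)>f(e)$. Hence $f(e)-\delta<x(e)<g(e)+\delta$. Step 3 therefore changes each $x(e)$ by less than $\delta$. Such a change raises the excess of at most one node, and so adds less than $\delta$ to the surplus. The final surplus is less than $n\delta+m\delta=\Delta/2$. ∎

**Theorem 3.3.** *The algorithm stops after $O(m\log m)$ phases.*

**Proof.** By Theorems 3.1 and 3.2, the values of $\Delta$ in successive phases are signed sums of the same $2m$ numbers, and each is less than half of the preceding one. They are positive as long as the algorithm continues. Apply Lemma 2.3. ∎

**Remark.** Without the augmentations of Step 1 the algorithm need not terminate. Take two disjoint directed cycles of length two, with zero costs. On one edge of the first let $f=g=1$, and on one edge of the second let $f=g=\sqrt2$. On the two return edges let $f=0$ and $g=2$. By induction, every $\delta$ and both return flows would be rational multiples of $1+\sqrt2$, so the first return flow would never equal $1$.

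## 4. Complexity

We begin with the earlier bounds. The faster version of Tardos's algorithm [16] takes the time of $O(m^2\log m)$ maximum flow computations. Fujishige [9] and Orlin [13] need $O(m^2\log m)$ shortest path computations, and Orlin [14] reduced this to $O(m\log n)$. The present algorithm matches [9] and [13], and is slower than [14].

For simplicity of proof the natural comparison is with Goldberg and Tarjan [11]. Their method needs a feasible circulation to start from and a minimum mean cycle subroutine. Its analysis relates cycle means to potentials, proves that the minimum mean tends to zero geometrically, and then uses flow decomposition to show that edges become fixed one after another. Here the geometric decrease is Theorem 3.2, and the fixing argument is replaced by Theorem 3.1 and the count in Lemma 2.3. Neither a feasible start nor cycle means are needed.

**Number of steps.** Dijkstra's algorithm [3] finds the distances and shortest paths from one node, for nonnegative lengths, using only additions and comparisons of lengths. It takes $O(m+n^2)$ steps in its plain form and $O(m+n\log n)$ with Fibonacci heaps [8]. A phase consists of at most $N+1$ graph searches and at most $2N$ runs of Dijkstra's algorithm, with $O(m)$ further steps for each. By Theorem 3.3 the total is

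$$O\big(m^2\log m\,(m+n\log n)\big).$$

Integer parts occur only in the analysis, so this bound holds for arbitrary real data.

**Size of the numbers.** Suppose the data are rational. Let $Q$ be the product of their denominators and $M$ their largest absolute value. By Theorem 3.1 each $\Delta$ is an integer multiple of $1/Q$, so each $\delta$ is an integer multiple of $1/(2NQ)$. All other numbers arise from these and the data by addition and subtraction. Thus $2NQ$ is a common denominator for the whole computation, and it remains to bound absolute values.

The initial surplus is at most $mM$, and no single change of an $x(e)$ exceeds it. There are $K=O(m^2\log m)$ updates of $x$ and $\pi$, so $|x(e)|\le M+KmM$ throughout. Every finite label in Dijkstra's algorithm is the reduced cost of a path, and is therefore at most $nM+2\|\pi\|_\infty$. Hence an update of $\pi$ at most triples $\|\pi\|_\infty+nM$, and all updates together multiply it by at most $3^K$. All numbers thus have polynomial length. This proves the Theorem for finite capacities.

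**Remark.** For finite integer capacities, an integral optimum is easily obtained from the final $x$. Free edges have reduced cost zero. So flow can be sent around any cycle of free edges, at no cost, until one of them reaches a capacity. After at most $m$ such steps the free edges form a forest. Flow conservation, applied from the leaves inward, then shows that $x$ is integral.

## 5. Extension to infinite capacities

Now allow $f(e)=-\infty$ and $g(e)=+\infty$. Only the start of the algorithm changes.

Let $D_\infty$ consist of the forward arcs of the edges with $g(e)=+\infty$ and the backward arcs of those with $f(e)=-\infty$. The Bellman–Ford algorithm [1, 7] is strongly polynomial and takes $O(nm)$ steps. It finds either a directed cycle of negative cost in $D_\infty$, or a potential $\pi$ with $d_\pi\ge0$ on $D_\infty$ whose values are costs of paths.

Suppose it finds a potential. Put $x(e)=f(e)$ if $d_\pi(e)>0$, and $x(e)=g(e)$ if $d_\pi(e)<0$. These values are finite, since otherwise $D_\infty$ would contain an arc of negative reduced cost. If $d_\pi(e)=0$, let $x(e)$ be the point of $[f(e),g(e)]$ nearest to zero. Then $x$ and $\pi$ are compatible, and we start the phases from this pair. An edge that is not free at the end of Step 1 carries one of its finite capacities, so $\Delta$ is a signed sum of at most $2m$ fixed real numbers. The proofs of Sections 3 and 4 apply as they stand, with $Q$ and $M$ taken over the finite data and with $\|\pi\|_\infty\le nM$ at the start.

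Suppose instead that it finds a negative cycle. Any amount can be sent around this cycle without violating a capacity, so the problem is unbounded if it is feasible. To decide feasibility, run the algorithm with $d=0$, for which the preceding paragraph applies with $\pi=0$. This completes the proof of the Theorem. ∎

## References

[1] R. Bellman, On a routing problem, *Quart. Appl. Math.* **16** (1958), 87–90.

[2] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, On circuit diameter bounds via circuit imbalances, *Proc. IPCO 2022*; arXiv:2111.07913.

[3] E. W. Dijkstra, A note on two problems in connexion with graphs, *Numer. Math.* **1** (1959), 269–271.

[4] J. Edmonds and R. M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, *J. ACM* **19** (1972), 248–264.

[5] P. Erdős, Problems and results in additive number theory, in: *Colloque sur la Théorie des Nombres, Bruxelles 1955*, 1956, 127–137.

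[6] T. R. Ervolina and S. T. McCormick, Two strongly polynomial cut cancelling algorithms for minimum cost network flow, *Discrete Appl. Math.* **46** (1993), 133–165.

[7] L. R. Ford, Jr. and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[8] M. L. Fredman and R. E. Tarjan, Fibonacci heaps and their uses in improved network optimization algorithms, *J. ACM* **34** (1987), 596–615.

[9] S. Fujishige, A capacity-rounding algorithm for the minimum-cost circulation problem: a dual framework of the Tardos algorithm, *Math. Programming* **35** (1986), 298–308.

[10] M. X. Goemans, S. Gupta and P. Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, *Proc. IPCO 2017*, 212–227.

[11] A. V. Goldberg and R. E. Tarjan, Finding minimum-cost circulations by canceling negative cycles, *J. ACM* **36** (1989), 873–886.

[12] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

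[13] J. B. Orlin, Genuinely polynomial simplex and non-simplex algorithms for the minimum cost flow problem, Working Paper 1615-84, Sloan School of Management, MIT, 1984.

[14] J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm, *Oper. Res.* **41** (1993), 338–350.

[15] T. Radzik, Fractional combinatorial optimization, in: *Handbook of Combinatorial Optimization*, Vol. 1 (D.-Z. Du and P. M. Pardalos, eds.), Kluwer, 1998, 429–478.

[16] É. Tardos, A strongly polynomial minimum cost circulation algorithm, *Combinatorica* **5** (1985), 247–255.
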